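\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{Short Proofs for Distribution Estimation in \texorpdfstring{$\ell_\infty$}{l-infinity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a half-page proof of the fully empirical $\ell_\infty$ confidence bound of Cohen, Kontorovich and Livshitz (2026), which was conjectured by Kontorovich and Painsky. The only outside result it uses is Bernstein's inequality for a single binomial variable. It yields explicit constants and removes a term $162/n$ from the failure probability. The other two theorems of that paper also receive short, direct proofs. A separate argument shows that the $\log n$ in the empirical bound can be dropped.
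\end{abstract}

\section{Introduction}

Let $\hat p$ be the empirical distribution of $n$ independent draws from an unknown distribution $p$ on a countable alphabet. A confidence bound on
\[
\|\hat p-p\|_\infty=\sup_{i\ge1}|\hat p_i-p_i|
\]
gives intervals for all the symbol probabilities at once. To be useful, the bound should be computable from the sample, and it should beat the worst-case rate $n^{-1/2}$ when the symbols have small variances.

\citet{KP25} bounded this error in terms of two functionals of $p$: the largest variance $v^*$ and a rank-weighted variance $V^*$. They conjectured that both could be replaced by their plug-in estimates. The conjectured inequality is Theorem~2.2 of \citet{CKL26}, which we regard as the main theorem of that paper. Its proof starts from the population bound of \citet{KP25}, establishes a modulus of continuity for $V^*$, and inserts into it a second, cruder confidence bound.

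None of these three ingredients is needed. The sup-norm error is the error of one symbol, so only that symbol's variance has to be compared with the data. If the symbol is extremely rare, the birthday bound says that it was seen at most once. Otherwise, Bernstein's inequality for that symbol gives a quadratic inequality for the sup-norm error with observable coefficients, and solving it gives the theorem.

\paragraph{Contributions (informal).}
\begin{itemize}
\item \textbf{The empirical bound.} We prove it directly, for every $n\ge2$, with explicit constants and a smaller failure probability.
\item \textbf{The two companion theorems.} We observe that the least-favorable distribution theorem of \citet{CKL26} follows from two classical moment estimates, and we derive their local Glivenko--Cantelli bound from one Chernoff bound. Neither proof needs decoupling or the sharp theory of product measures.
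\item \textbf{A stronger empirical bound.} Appendix~\ref{app:extra} removes the $\log n$ at the cost of a larger leading constant. The other proofs do not depend on it.
\end{itemize}

\section{Main Results}

\paragraph{Setting.}
The sample $X_1,\dots,X_n$ is i.i.d.\ from a distribution $p$ on $\N$. Symbol $i$ occurs $Y_i\sim\mathrm{Bin}(n,p_i)$ times, and $\hat p_i=Y_i/n$. The risk is $\Delta_n(p)\coloneqq\E\|\hat p-p\|_\infty$. We write $p_i^\downarrow$ and $\hat p_{[i]}$ for the $i$th largest entries of $p$ and $\hat p$, and put
\[
\hat v_{[i]}\coloneqq\hat p_{[i]}(1-\hat p_{[i]}),\qquad
\hat v^*\coloneqq\sup_{i\ge1}\hat v_{[i]},\qquad
\hat V^*\coloneqq\sup_{i\ge1}\hat v_{[i]}\log(i+1).
\]
Logarithms are natural. The three theorems below imply Theorems~2.1, 2.2 and~2.4 of \citet{CKL26}, respectively.

\subsection{The worst-case risk}

\begin{theorem}[A fair coin is least favorable up to a constant]\label{thm:worst}
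Let $p^\star=(\frac12,\frac12,0,\dots)$. For every $n\ge1$,
\[
\frac1{\sqrt{12n}}\le\Delta_n(p^\star)\le\sup_p\Delta_n(p)\le\frac1{\sqrt n}.
\]
In particular, $\Delta_n(p^\star)\ge\Delta_n(p)/\sqrt{12}$ for every $p$.
\end{theorem}

\subsection{The fully empirical confidence bound}

The next statement is the main theorem.

\begin{theorem}[Empirical bound with explicit constants]\label{thm:main}
For every $p$, $n\ge2$ and $\delta\in(0,1)$, with probability at least $1-2\delta$,
\[
\|\hat p-p\|_\infty\le
\sqrt{\frac{4\hat V^*}{n}+\frac{2\hat v^*}{n}\log\frac1\delta}
+8\left(\frac{\log(n/\delta)}{n}+\frac{\log n}{n}\right).
\]
\end{theorem}

\paragraph{Remark.}
This gives Theorem~2.2 of \citet{CKL26} with $c_1=2$ and $c_2=8$. The confidence level there is $1-2\delta-162/n$, so that statement is vacuous for $n=1$ and nothing is lost by assuming $n\ge2$.

\subsection{The local Glivenko--Cantelli bound}

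The last theorem involves the functionals
\[
S(p)\coloneqq\sup_{j\ge1}p_j^\downarrow\log(j+1),\qquad
M(p)\coloneqq\sup_{j:\,p_j^\downarrow>0}
\frac{\log(j+1)}{\log\Bigl(2+\frac{\log(j+1)}{np_j^\downarrow}\Bigr)}.
\]

\begin{theorem}[Distribution-dependent bound]\label{thm:lgc}
For every $p$, $n\ge1$ and $\delta\in(0,e^{-2}]$, with probability at least $1-2\delta$,
\[
\|\hat p-p\|_\infty\le6\left(\sqrt{\frac{S(p)}n}\vee\frac{M(p)}n\right)\log\frac1\delta.
\]
\end{theorem}

\section{Related Work}

The population form of Theorem~\ref{thm:main} is Theorem~3 of \citet{KP25}. Their Theorem~4 is an empirical bound with $\hat v^*\log n$ in place of $\hat V^*$. The only earlier proof with $\hat V^*$ that we know of is that of \citet{CKL26}. Its last step bounds a cross term using $\sqrt{\hat v^*\log(n/\delta)/n}$ and absorbs the result into the constants. As written, this step needs a further argument: for $p=p^\star$ and fixed $\delta$, that expression exceeds the claimed bound by a factor of order $\sqrt{\log n}$. No such term arises below.

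The tools in our proof are standard. Applying Bernstein's inequality with rank-dependent weights to the heavy symbols, and treating the light ones separately, follows \citet{CK23} and \citet{KP25}. Passing to an empirical variance by solving a quadratic inequality is the device of \citet{DH08}, also used by \citet{KP25} and \citet{CKL26}. The classical fact that sorting does not increase $\ell_\infty$ distances is used in Lemma~A.2 of \citet{CKL26}. The simplification comes from two choices. We call a symbol light only when its mass is at most $\delta/n^2$, so that counting collisions disposes of all light symbols. We also pass to the empirical variance at the worst symbol, before taking any supremum of variances, so that $V^*$ and $v^*$ never appear.

We claim no novelty for the two estimates behind Theorem~\ref{thm:worst}. The $\ell_2$ upper bound is folklore, recorded for instance in \citet[Section~3]{CK23}, and the lower bound is Littlewood's fourth-moment argument for Khintchine's inequality. The functionals in Theorem~\ref{thm:lgc} come from \citet{CK23} and \citet{BV23}. The latter paper proves sharp bounds for product measures, on which \citet{CKL26} base both companion theorems.

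\section{Proofs}

Discarding symbols of mass zero, relabeling, and padding with zeros if necessary, we assume that $p_1\ge p_2\ge\cdots$. Then $ip_i\le1$ for all $i$. Write $v_i\coloneqq p_i(1-p_i)$ and
\[
D_i\coloneqq|\hat p_i-p_i|,\qquad D\coloneqq\|\hat p-p\|_\infty=\max_iD_i.
\]
The maximum is attained because $D_i\to0$ as $i\to\infty$.

\subsection{Proof of Theorem \ref{thm:worst}}

\begin{proof}
For every $p$, we have $\Delta_n(p)^2\le\E D^2\le\sum_i\E D_i^2=\sum_iv_i/n\le1/n$.

Under $p^\star$, we have $D=|Z|/(2n)$, where $Z$ is a sum of $n$ independent uniform signs. Since $\E Z^4=3n^2-2n\le3n^2$, H\"older's inequality gives
\[
n^3=(\E Z^2)^3\le(\E|Z|)^2\,\E Z^4\le3n^2(\E|Z|)^2.
\]
Thus $\E|Z|\ge\sqrt{n/3}$ and $\Delta_n(p^\star)\ge1/\sqrt{12n}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Bernstein's inequality \citep[Section~2.8]{BLM13} states that for $x>0$,
\[
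\P(D_i>x)\le2\exp\left(-\frac{nx^2}{2(v_i+x/3)}\right).
\]
Choosing $x$ so that the exponent equals $-t$ shows that, for any $t>0$, the inequality $nD_i^2\le2t(v_i+D_i/3)$ fails with probability at most $2e^{-t}$.

\begin{proof}
Put $N\coloneqq n^2/\delta$ and $t_i\coloneqq2\log(i+1)+\log(1/\delta)$. With probability at least $1-2\delta$, both of the following hold:
\begin{itemize}
\item[(a)] $nD_i^2\le2t_i(v_i+D_i/3)$ for every $i$;
\item[(b)] no symbol of mass at most $1/N$ occurs more than once.
\end{itemize}
Indeed, (a) fails with probability at most $2\delta\sum_{i\ge1}(i+1)^{-2}\le3\delta/2$. By a union bound over pairs of observations, (b) fails with probability at most $\binom n2\sum_{i:\,p_i\le1/N}p_i^2\le n^2/(2N)=\delta/2$.

Assume (a) and (b), and choose $i$ with $D_i=D$. If $p_i\le1/N$, then $p_i$ and $\hat p_i$ both lie in $[0,1/n]$, so $D\le1/n$ and we are done. Otherwise $i\le1/p_i<N$, and since $n\ge2$,
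\[
t_i\le\log(4N^2/\delta)\le3\log N.
\]

Every $j\le i$ has $\hat p_j\ge p_i-D$, and every $j\ge i$ has $\hat p_j\le p_i+D$. Hence $|\hat p_{[i]}-p_i|\le D$. As $x(1-x)$ is $1$-Lipschitz on $[0,1]$, we get $v_i\le\hat v_{[i]}+D$. Substituting into (a),
\[
nD^2\le2t_i\hat v_{[i]}+\tfrac83t_iD
\le4\hat V^*+2\hat v^*\log\tfrac1\delta+8D\log N.
\]
The theorem follows, because $D^2\le A+BD$ with $A,B\ge0$ implies $D\le\sqrt A+B$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lgc}}

\begin{proof}
Fix $j$ with $p_j>0$, and put
\[
\mu\coloneqq np_j,\qquad\ell\coloneqq\log(j+1),\qquad
y\coloneqq\ell/\mu,\qquad\lambda\coloneqq\log(1+\sqrt y).
\]
For real $\theta$ we have $\E e^{\theta Y_j}=(1+p_j(e^\theta-1))^n\le\exp(\mu(e^\theta-1))$. Since $e^{-\lambda}+\lambda\le e^\lambda-\lambda$, it follows that
\[
\log\E e^{\pm\lambda(Y_j-\mu)}\le\mu(e^\lambda-1-\lambda)
=\mu\bigl(\sqrt y-\log(1+\sqrt y)\bigr)\le\mu y/2=\ell/2.
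\]
Let $k\coloneqq3\log(1/\delta)\ge6$. By Markov's inequality,
\begin{equation}\label{eq:chernoff}
\P(nD_j>k\ell/\lambda)\le2(j+1)^{1/2-k}.
\end{equation}
If $y\le1$, then $\lambda\ge\sqrt y/2$, so $\ell/\lambda\le2\sqrt{\mu\ell}\le2\sqrt{nS(p)}$. If $y>1$, then $(1+\sqrt y)^2\ge2+y$, so $\ell/\lambda\le2\ell/\log(2+y)\le2M(p)$. Thus the claimed bound holds unless one of the events in \eqref{eq:chernoff} occurs. Since $2^{-k}\le\delta^2$ and $\delta\le e^{-2}$, their probabilities sum to at most
\[
2^{7/2-k}\sum_{j\ge1}(j+1)^{-2}\le9\delta^2\le2\delta.\qedhere
\]
\end{proof}

\appendix

\section{Additional Results}\label{app:extra}

The $\log n$ in Theorem~\ref{thm:main} disappears if the weights of the union bound are assigned according to the data.

\begin{theorem}[Empirical bound without $\log n$]\label{thm:nolog}
For every $p$, $n\ge1$ and $\delta\in(0,1/3)$, with probability at least $1-3\delta$,
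\[
\|\hat p-p\|_\infty\le20\sqrt{\frac{\hat V^*}n+\frac{\hat v^*}n\log\frac1\delta}+\frac5n\log\frac4\delta.
\]
\end{theorem}

\paragraph{Remark.}
The closest result we know is Theorem~5 of \citet{CK23}, which bounds the expected error by a similar rank-weighted empirical term plus $\sqrt{8\log(1/\delta)/n}$. General variance-sensitive bounds by empirical Rademacher averages, based on Talagrand-type inequalities, are given by \citet{BBM05}. The proof below needs only the inequalities of Hoeffding and Chebyshev. It combines the ghost sample of \citet{VC71} with the discordant-pair counts of \citet{McN47}.

\subsection{Proof of Theorem \ref{thm:nolog}}

\begin{proof}
Keep $t_r=2\log(r+1)+\log(1/\delta)$, so that $t_1=\log(4/\delta)>2$. Put
\[
w\coloneqq\sqrt{2n\hat V^*+n\hat v^*\log(1/\delta)}.
\]
Then $nt_r\hat v_{[r]}\le w^2$ for all $r$. For $i\ne j$ we have $\hat p_i+\hat p_j\le1$ and
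\[
\hat p_i(1-\hat p_i)-\hat p_j(1-\hat p_j)=(\hat p_i-\hat p_j)(1-\hat p_i-\hat p_j),
\]
so $\hat v_{[r]}$ is the $r$th largest empirical variance. In particular, $2n\hat v^*\le nt_1\hat v_{[1]}\le w^2$.

\paragraph{Ranking by a paired sample.}
Draw an independent sample $X'_1,\dots,X'_n$ from $p$, with counts $Y'_i$. Define
\[
a_i\coloneqq\#\{k:X_k=i,\ X'_k\ne i\},\qquad
b_i\coloneqq\#\{k:X_k\ne i,\ X'_k=i\},
\]
and let $m_i\coloneqq a_i+b_i$ and $d_i\coloneqq a_i-b_i=Y_i-Y'_i$. List the finitely many symbols with $m_i>0$ as $(1),(2),\dots$ in nonincreasing order of $m_i$, breaking ties by label.

Conditionally on the unordered pairs $\{X_k,X'_k\}$, this list and all the $m_i$ are fixed, and $d_i$ is a sum of $m_i$ independent uniform signs. By Hoeffding's inequality, $d_i^2>2m_it$ has conditional probability at most $2e^{-t}$. Hence the event
\[
\mathcal E\coloneqq\{d_{(r)}^2\le2m_{(r)}t_r\text{ for every rank $r$ in the list}\}
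\]
fails with probability at most $\sum_r2e^{-t_r}\le3\delta/2$.

\paragraph{Comparing the two samples.}
Assume $\mathcal E$. We have $Y_i\ge a_i$ and $n-Y_i\ge b_i$, and $xy/(x+y)$ is nondecreasing in each nonnegative argument. So the symbol $i=(j)$ satisfies
\[
n\hat p_i(1-\hat p_i)=\frac{Y_i(n-Y_i)}n\ge\frac{a_ib_i}{m_i}
=\frac{m_i^2-d_i^2}{4m_i}\ge\frac{m_i-2t_j}4.
\]
If $j\le s\le r$, the right side is at least $(m_{(r)}-2t_s)/4$. This holds for $s$ different symbols, and therefore
\begin{equation}\label{eq:rank}
m_{(r)}\le4n\hat v_{[s]}+2t_s\le\frac{4w^2}{t_s}+2t_s\qquad\text{for all }s\le r.
\end{equation}
If $t_r<w$, take $s=r$ to get $d_{(r)}^2\le8w^2+4t_r^2\le12w^2$. Otherwise, take the least $s\le r$ with $t_s\ge w$. Consecutive terms of $(t_s)$ differ by less than $t_1$, so $t_s\le w+t_1$, and \eqref{eq:rank} gives $|d_{(r)}|\le m_{(r)}\le6w+2t_1$. Unlisted symbols have $d_i=0$. Thus on $\mathcal E$,
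\[
\max_i|Y_i-Y'_i|\le6w+2t_1.
\]

\paragraph{Removing the second sample.}
Let $i$ be the least symbol with $D_i=D$; it depends only on the first sample. Given that sample, Chebyshev's inequality shows that the event $\mathcal F\coloneqq\{|Y'_i-np_i|\le\sqrt{2nv_i}\}$ has probability at least $1/2$. Since $v_i\le\hat v^*+D$,
\[
\sqrt{2nv_i}\le w+\sqrt{2nD}\le w+nD/2+1.
\]
On $\mathcal E\cap\mathcal F$, the triangle inequality therefore gives $nD\le7w+2t_1+nD/2+1$, and so $nD\le14w+5t_1$. The event $\mathcal B\coloneqq\{nD>14w+5t_1\}$ depends only on the first sample, whence
\[
\tfrac12\P(\mathcal B)\le\P(\mathcal B\cap\mathcal F)\le\P(\mathcal E^c)\le\tfrac32\delta.
\]
Since $14\sqrt2<20$, the theorem follows.
\end{proof}

\end{document}
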